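# Cross-Sectional Latent Bandits: Personalized decisions from one logged visit per patient

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable latent bandits learn a latent variable model from long patient histories and use it to treat a new patient with constant regret. Many data sets contain no histories: each patient contributes one context, one action and one reward. We show that this is enough. For any continuous injective emission function, a new patient's mean rewards equal the ordinary population regression, evaluated where the patient's context density is largest relative to the population's. This gives constant regret without estimating a latent state. We also determine what one visit reveals about the representation. For proper emissions, the rewards of a single arm identify every non-Gaussian latent coordinate on which that arm depends, up to order, sign and shift. The original decision criterion is identified exactly when no Gaussian coordinate modifies treatment effects. Finally, for Gaussian populations in dimension $n$ with reward vectors of rank $k$, regret can be bounded uniformly over emissions if and only if $k=1$ or $k\ge n-1$.

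## 1 Introduction

A patient with a chronic disease can try only a few therapies, so a good choice must rely on the records of other patients. Latent bandits formalize this with a hidden state that determines the response to each therapy (Hong et al., 2020).

Balcıoğlu et al. (2024) showed how to learn such a model. In their *identifiable latent bandits* (ILB), each context is an unknown nonlinear image of the patient's state plus Gaussian noise. A classifier trained to tell patients apart recovers the inverse of this map, and averaging its features over visits gives constant regret. The guarantee holds in the limit of infinitely many logged visits per patient.

A typical randomized trial records one baseline measurement and one outcome per patient. The classifier then has one example per class, and lasting traits cannot be separated from passing fluctuations by comparing visits. Contexts alone do not identify a nonlinear mixing (Hyvärinen & Pajunen, 1999), and regressing rewards on contexts shrinks each patient toward the population. We therefore ask: *Can a latent bandit be learned if no past patient was seen twice?*

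**Contributions.** (1) We prove that one scalar reward per patient identifies the non-Gaussian traits on which it depends, through an unknown nonlinear emission. We also characterize exactly when the ILB decision criterion is identified. (2) We give a coordinate-free formula for a new patient's mean rewards that holds even when the representation is not identified. (3) We turn the formula into an algorithm with constant regret, using an ordinary regression and finitely many logged contexts. (4) For Gaussian populations, we determine exactly when the regret bound can be independent of the emission.

## 2 Problem setup

A patient has a fixed state $Z\sim\Pi$ in $\mathbb R^n$, whose coordinates we call *traits*. At visit $t$, the learner sees $X_t\in\mathbb R^d$, chooses $A_t\in[K]$, where $K\ge2$, and receives $R_t$:
$$
Y_t=Z+\eta_t,\qquad X_t=g(Y_t),\qquad R_t=\theta_{A_t}^\top Z+\epsilon_{A_t,t}. \tag{1}
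$$
For a patient with state $z$, let $\mu_a(z)=\theta_a^\top z$, let $a^*$ be a best arm, and put $\Delta_a=\mu_{a^*}(z)-\mu_a(z)$. The regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Delta_{A_t}$.

The logged data are independent triples $(X,A,R)$, each from a different patient. We call their distribution $Q$ the *one-visit law*. It determines the population context law $P$ and the regressions
$$
r_a(x)=\mathbb E[R\mid X=x,A=a].
$$
We write $P_z$ for the context law of a patient with state $z$.

> We seek (i) the parts of model (1) that $Q$ determines, and (ii) an online algorithm with constant regret whose only offline information comes from $Q$.

### 2.1 Additional related work

Other offline methods for latent bandits also use repeated observations. Kausik et al. (2024) split each logged trajectory to obtain two independent estimates of a user's parameter. Carlsson et al. (2026) instead assume that the possible orderings of the arms are known.

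When $g$ is the identity, one visit is an errors-in-variables regression. Reiersøl (1950) showed that Gaussianity is the obstruction to identifying its slope, and Ben-Moshe (2021) gave necessary and sufficient conditions for several regressors. Schennach & Hu (2013) allow a nonlinear outcome with a scalar regressor. All three observe the noisy regressor $Y$ directly, whereas we observe an unknown transformation of it.

The standard results on nonlinear independent component analysis (ICA) with an auxiliary variable require the sources to be independent given that variable (Hyvärinen et al., 2019; Khemakhem et al., 2020). A reward does not qualify, since conditioning on it couples the traits. Lachapelle et al. (2023) exploit additivity under a derivative condition, but leave nonlinear ambiguities within blocks. Manring & Huang (2026) match kinks of source densities under analytic mixing. Our sources $Y_j$ have analytic densities, and we match complex zeros instead.

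Our reward formula uses the fact that Gaussian posteriors form an exponential family (Efron, 2011), together with that family's likelihood equation. Measuring representativeness by a likelihood ratio follows Tenenbaum & Griffiths (2001) and Bordalo et al. (2016). Montagna (2025) uses a stationary point of log density ratios to locate the mean of rescaled Gaussian sources. A new patient can also be viewed as a latent distribution shift, for which Tsai et al. (2024) use proxies together with concepts or several source domains. We use the structure in (1) in place of such side information.

## 3 Cross-sectional latent bandits

We first state the assumptions (3.1), then study what can be identified offline (3.2), and finally turn to decisions for a new patient (3.3). Proofs are in the appendices.

### 3.1 Assumptions on the data-generating process

**Assumption 3.1.**

(a) Equation (1) holds with $\eta_t\sim\mathcal N(0,I)$. The state and all noise variables are independent.

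(b) $\Pi=\Pi_1\otimes\dots\otimes\Pi_n$, and no $\Pi_j$ is a point mass.

(c) The emission $g$ is continuous and injective.

(d) The reward noise has mean zero, and its law depends only on the arm.

(e) The logged action depends on the patient only through $X$, and every arm has positive probability at every context.

All components, including $n$, are unknown. An unknown latent noise variance is absorbed by rescaling $Z$, $g$ and the $\theta_a$.

**How do these compare with ILB?** Parts (a)–(d) describe the ILB model with linear rewards and nondegenerate traits, without requiring a smooth emission or Gaussian reward noise. Part (e) restricts the logging policy and holds in a randomized trial. In Section 3.2 we also require $g$ to be *proper*, meaning that $\|g(y)\|\to\infty$ as $\|y\|\to\infty$. Every continuous bijection of $\mathbb R^n$ is proper, including the invertible networks in the ILB experiments.

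### 3.2 Offline stage: Identifying traits from a single reward

Let $J_a$ be the set of traits $j$ such that $\Pi_j$ is not Gaussian and $\theta_{aj}\neq0$. Tildes mark the components of a second model.

**Theorem 3.2 (Identifiability from one arm).** *Consider two models that satisfy Assumption 3.1 and have proper emissions. Suppose that they have the same $P$ and, for one arm $a$, the same law of $R$ given $X$ and $A=a$. Then $h=\tilde g^{-1}\circ g$ is a homeomorphism. There are a bijection $\iota:J_a\to\tilde J_a$, signs $s_j$ and constants $b_j$ such that*
$$
h_{\iota(j)}(y)=s_jy_j+b_j,\qquad \tilde\theta_{a,\iota(j)}=s_j\theta_{aj}\qquad(j\in J_a,\ y\in\mathbb R^n).
$$

Thus, if no trait is Gaussian and one arm depends on all of them, a single scalar label identifies the whole inverse emission. The remaining ambiguity is smaller than the affine one in Theorem 3.3 of Balcıoğlu et al. The gain comes from the rewards and from independence of the traits, which their model assumes but their proof does not use.

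The proof studies the complex zeros of $t\mapsto\mathbb E[e^{t\theta_a^\top Z}\mid Y=y]$. Each trait in $J_a$ contributes a nonempty set of zeros that moves rigidly with $y_j$. This forces $h$ to induce an isometry for a maximum norm.

#### 3.2.1 Identifiability of the decision criterion

The *context posterior greedy* (CPG) algorithm of Balcıoğlu et al. plays the arm with the largest running average of $\theta_a^\top g^{-1}(X_t)$. It depends only on the contrasts $(\theta_a-\theta_b)^\top g^{-1}$.

**Theorem 3.3.** *Among models that satisfy Assumption 3.1 and have proper emissions, $Q$ determines $(\theta_a-\theta_b)^\top g^{-1}$ if and only if $\theta_{aj}=\theta_{bj}$ for every Gaussian trait $j$.*

When this holds for all pairs of arms, CPG run with any such model consistent with $Q$ acts exactly like CPG run with the true model. It prefers a suboptimal arm $a$ to $a^*$ at time $t$ with probability at most $\exp(-t\Delta_a^2/(2\|\theta_{a^*}-\theta_a\|^2))$. Summing over $t$ gives the usual constant bound
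$$
\mathrm{Reg}_T\le\sum_{a:\Delta_a>0}\frac{2\|\theta_{a^*}-\theta_a\|^2}{\Delta_a}. \tag{2}
$$

### 3.3 Online stage: Representative contexts & decision making

Gaussian traits can prevent identification of the CPG criterion, but they do not prevent good decisions. Define the *representativeness* of a context for patient $z$, and its supremum, by
$$
w_z(x)=\frac{dP_z}{dP}(x),\qquad W_z=\sup_x w_z(x).
$$
We work on $g(\mathbb R^n)$ and take the versions of $w_z$ and $r_a$ whose compositions with $g$ are continuous.

Call $z$ *regular* if each $z_j$ is an atom of $\Pi_j$ or lies in the interior of the convex hull of its support. Almost every patient is regular, since an endpoint that is not an atom has probability zero.

**Theorem 3.4 (Rewards at the most representative context).** *Under Assumption 3.1, let $z$ be regular. Then $W_z<\infty$, and for each $\varepsilon>0$ there is $\gamma\in(0,1)$ such that*
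$$
w_z(x)\ge(1-\gamma)W_z\quad\Longrightarrow\quad\max_a|r_a(x)-\mu_a(z)|\le\varepsilon. \tag{3}
$$
*If $z$ is interior to the convex hull of the support of $\Pi$, this holds without the product assumption. In that case $w_z$ has a unique maximizer, and*
$$
\mu_a(z)=r_a\Big(\arg\max_x\frac{dP_z}{dP}(x)\Big)\qquad\text{for every arm }a. \tag{4}
$$

In particular,
$$
\mu_a(z)=\lim_{\gamma\downarrow0}\mathbb E_P\big[r_a(X)\mid w_z(X)\ge(1-\gamma)W_z\big].
$$
Since $W_z$ is also the essential supremum of $w_z$, the right side depends only on $Q$ and $P_z$.

The most representative context exaggerates the ways in which the patient differs from the population. Regression shrinks those differences, and (4) says that the two effects cancel exactly.

Algorithm 1 searches for this context among dyadic cubes $\prod_{i\le d}[l_i2^{-s},(l_i+1)2^{-s})$, with integers $l_i$ and $s\ge0$.

**Algorithm 1: Representative context greedy**

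*Observational data*

1. Fit regressions $\hat r_a$ with a known error bound $\mathbb E_P\max_a|\hat r_a-r_a|^2\le\rho^2$.
2. Take $N$ further logged contexts, independent of $\hat r$, with empirical law $\hat P$. Each context $x$ votes for $\arg\max_a\hat r_a(x)$. Fix $\delta\in(0,1)$.

*Decision-making time, for $t=1,2,\dots$*

3. Observe $X_t$. Let $\hat P_t$ be the empirical law of $X_1,\dots,X_t$, and set
$$
\xi_t=\max\Big\{\rho,\ \sqrt{2\log(4/\delta)/N},\ \sqrt{2\log(2t^2)/t}\Big\}.
$$
4. Choose a dyadic cube $B_t$ that maximizes
$$
I_t(B)=\frac{\hat P_t(B)-\xi_t}{\hat P(B)+3\xi_t}.
$$
5. Play the arm with the most votes in $B_t$.

Ties are broken by a fixed rule. The maximum in line 4 exists because $I_t$ takes finitely many values.

**Theorem 3.5 (Constant regret).** *Under Assumption 3.1, let $z$ be regular with a unique best arm. Put $\Delta=\min_{a\ne a^*}\Delta_a$ and $\bar\Delta=\max_a\Delta_a$, and take $\gamma$ from (3) with $\varepsilon=\Delta/4$. There is a dyadic cube $B_0$ with*
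$$
\alpha:=P(B_0)>0,\qquad P_z(B_0)\ge(1-\gamma/8)W_z\alpha.
$$
*Let $\tau=(48/(\gamma\alpha))^2$, and suppose that $\rho\le\min\{\tau^{-1/2},\Delta^2/16\}$ and $N\ge2\tau\log(4/\delta)$. Then, with probability at least $1-\delta$ over the logged contexts, Algorithm 1 satisfies*
$$
\mathrm{Reg}_T\le\bar\Delta\,(8\tau\log\tau+1)\qquad\text{for all }T.
$$

The algorithm uses no online rewards and does not know $n$, $g$, $\Pi$, $\gamma$ or $\alpha$. Unlike (2), however, its bound depends on the emission, through $\alpha$.

**Can the dependence on the emission be removed?** Let $\mathcal G(n,k)$ consist of the models satisfying Assumption 3.1 in which:

- $\Pi=\mathcal N(\bar z,V)$ on $\mathbb R^n$, and $g$ is a smooth diffeomorphism of $\mathbb R^n$;
- reward noise is nondegenerate Gaussian, and logged actions are uniformly random;
- the matrix $\Theta$ with rows $\theta_a^\top$ has rank $k$ and no zero row.

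A learner receives $Q$ exactly and may use online rewards. Call it *uniform* if $\sup_g\sup_T\mathrm{Reg}_T<\infty$ for every choice of the other parameters and every $z$ with a unique best arm.

**Theorem 3.6 (The price of missing histories).**

(a) *A uniform learner for $\mathcal G(n,k)$ exists if and only if $k=1$ or $k\ge n-1$.*

(b) *Let $D=V(I+V)^{-1}$, and suppose that the rows of $\Theta$ and $\Theta D$ together span at least $k+2$ dimensions. For each $z$ with distinct mean rewards, there is $z'$ with distinct mean rewards such that every learner satisfies*
$$
\liminf_{T\to\infty}\frac{\sup_g\max\{\mathrm{Reg}_T(z),\mathrm{Reg}_T(z')\}}{\log T}>0.
$$
*This holds even if the learner knows every model parameter except $g$.*

In case (b), each fixed emission allows constant regret by Theorem 3.5. In the worst case over emissions, even unlimited cross-sectional data cannot improve on the logarithmic order of a bandit that ignores contexts.

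## 4 Examples

**Averaging the regression fails.** Let $\Pi=\mathcal N(1,1)$, $\theta_1=1$ and $\theta_2=-1$. Then $r_1(g(y))=(1+y)/2$, and its average over a patient's visits tends to $(1+z)/2$. Acting on this average gives linear regret whenever $-1<z<0$. By Theorem 3.3, the CPG criterion is not identified either. The most representative context is $g(2z-1)$, where $r_1$ equals $z$ exactly.

**One reward separates many traits.** Let $Z_j$ be Bernoulli with mean $p_j\in(0,1)$. The zeros used in Theorem 3.2 are
$$
t=\frac{\tfrac12+\log\frac{1-p_j}{p_j}-y_j+(2l+1)\pi\mathrm i}{\theta_{aj}},\qquad j\in J_a,\ l\in\mathbb Z.
$$
The real part of each zero is an affine function of one coordinate of $g^{-1}(x)$.

## 5 Conclusion

Patient histories are not necessary for constant regret in identifiable latent bandits. One visit identifies the non-Gaussian traits that affect rewards. Together with a new patient's context law, it determines that patient's mean rewards whether or not the traits are Gaussian.

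Theorems 3.2 and 3.3 are population statements, and we give no estimation rates for them. Theorem 3.5 takes a regression error bound as input, and $\alpha$ can be very small in high dimension. All results rely on Gaussian latent noise and linear rewards. We report no experiments, and these results alone do not justify clinical use.

## A Notation and standard results

Let $\phi$ be the standard normal density, $p=\Pi*\phi$ the density of $Y$, and $m(y)=\mathbb E[Z\mid Y=y]$. The posterior is proportional to $e^{y^\top z-\|z\|^2/2}\Pi(dz)$, so it has all exponential moments. Differentiating $p$ gives Tweedie's formula, and Assumption 3.1(c)–(e) gives the regression:
$$
m(y)=y+\nabla\log p(y),\qquad r_a(g(y))=\theta_a^\top m(y). \tag{5}
$$
We use four standard results.

- **Hadamard.** A zero-free entire function $L$ with $|L(t)|\le e^{|t|^2}$ is the exponential of a polynomial of degree at most two.
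- **Mazur–Ulam.** A surjective isometry between real normed spaces is affine.
- **DKW** (Massart, 1990). The empirical distribution function of $N$ i.i.d. real variables has uniform error greater than $\xi/2$ with probability at most $2e^{-N\xi^2/2}$.
- **Bretagnolle–Huber** (Lattimore & Szepesvári, 2020, Theorem 14.2). For any event $E$, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

## B Identifiability from one visit

### B.1 Proof of Theorem 3.2

A proper continuous injection is a homeomorphism onto a closed set. Since $p>0$, the images of $g$ and $\tilde g$ both equal the support of $P$. Thus $h$ is a homeomorphism, and $h(Y)$ has the law of $\tilde Y$. We drop the arm index.

**Step 1: Non-Gaussian traits produce zeros.** The function
$$
L_j(t)=\int e^{tz-z^2/2}\,\Pi_j(dz)
$$
is entire, is positive on $\mathbb R$, and satisfies $|L_j(t)|\le e^{|t|^2/2}$.

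Suppose that it has no zeros. By Hadamard's theorem, the probability measure proportional to $e^{-z^2/2}\Pi_j(dz)$ has a cumulant generating function of degree at most two. It is not a point mass, so it is Gaussian. Then $\Pi_j$ has a density that is the exponential of a quadratic, so $\Pi_j$ is Gaussian too. Conversely, a Gaussian $\Pi_j$ gives a zero-free $L_j$.

For $j\in J$, put $u_j(y)=y_j/\theta_j$ and $\mathcal Z_j=\{t:L_j(\theta_jt)=0\}$, which is nonempty. The function
$$
\chi(t,y)=\mathbb E[e^{t\theta^\top Z}\mid Y=y]=\prod_{j=1}^n\frac{L_j(y_j+t\theta_j)}{L_j(y_j)}
$$
is entire in $t$, with zero set $\bigcup_{j\in J}(\mathcal Z_j-u_j(y))$. For the second model, put $\tilde u_l(y)=h_l(y)/\tilde\theta_l$ for $l\in\tilde J$.

**Step 2: Removing the reward noise.** Let $\psi$ and $\tilde\psi$ be the characteristic functions of the two reward noises. Equality of the conditional reward laws gives
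$$
\chi(\mathrm i\omega,y)\,\psi(\omega)=\tilde\chi(\mathrm i\omega,h(y))\,\tilde\psi(\omega)\qquad(\omega\in\mathbb R)
$$
for almost every $y$, and hence for every $y$ by continuity. Both $\psi$ and $\tilde\psi$ are nonzero near $0$. Comparing $y$ with $0$ and applying the identity theorem yields
$$
\chi(t,y)\,\tilde\chi(t,h(0))=\tilde\chi(t,h(y))\,\chi(t,0)\qquad(t\in\mathbb C). \tag{6}
$$

**Step 3: The zeros force an isometry.** Fix $l\in\tilde J$ and $\zeta\in\tilde{\mathcal Z}_l$. Let $\mathcal Z_0$ be the zero set of $\tilde\chi(\cdot,h(0))$, and put
$$
\Lambda=\mathbb R\cap\Big(\zeta-\bigcup_{j\in J\cup\{0\}}\mathcal Z_j\Big).
$$
Zeros of nonzero entire functions do not accumulate, so $\Lambda$ has finitely many points in each bounded interval.

The right side of (6) vanishes at $t=\zeta-\tilde u_l(y)$, so one of the factors on the left does too. Therefore, at every $y$,
$$
\tilde u_l(y)\in\{u_j(y)+c:\ j\in J,\ c\in\Lambda\}\cup\Lambda. \tag{7}
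$$
On a line segment, $\tilde u_l$ and the $u_j$ are bounded, so only finitely many of the affine functions in (7) are needed. Their distinct restrictions to the segment cross finitely often. Between crossings, continuity forces $\tilde u_l$ to follow one of them. Hence
$$
|\tilde u_l(y)-\tilde u_l(y')|\le\|u(y)-u(y')\|_\infty\qquad\text{for all }y,y'.
$$
Maximizing over $l$, and then exchanging the two models, gives
$$
\|\tilde u(y)-\tilde u(y')\|_\infty=\|u(y)-u(y')\|_\infty.
$$
So $u(y)\mapsto\tilde u(y)$ is a well-defined isometry from $\mathbb R^J$ to $\mathbb R^{\tilde J}$. It is onto because $h$ is, and it is affine by Mazur–Ulam.

Countably many proper affine subspaces cannot cover $\mathbb R^n$. The affine function $\tilde u_l$ therefore equals one of the functions in (7) everywhere. Since the isometry is bijective, none of the selected functions is constant, and each $j\in J$ is selected exactly once. After relabeling,
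$$
\tilde u_j=u_j+c_j\qquad(j\in J). \tag{8}
$$

**Step 4: Fixing the scales.** Let $q_j$ be the density of $u_j(Y)$. By (5),
$$
r=F+G+\sum_{j\in J}(\log q_j)'(u_j),
$$
where
$$
F=\sum_{j\in J}\theta_jy_j=\sum_{j\in J}\theta_j^2u_j,\qquad G=\sum_{j:\ \Pi_j\text{ Gaussian}}\theta_jm_j(y_j).
$$
By (8), $\tilde q_j(\cdot+c_j)=q_j$. The sum of logarithmic derivatives is therefore the same in both models, and
$$
F+G=\tilde F+\tilde G. \tag{9}
$$
Both $G$ and $\tilde G$ are Gaussian or constant, hence integrable. The product assumption makes $G$ independent of $u(Y)$, and $\tilde G$ independent of $\tilde u(Y)=u(Y)+c$. The difference $F-\tilde F$ is a function of $u(Y)$, so conditioning $F-\tilde F=\tilde G-G$ on $u(Y)$ shows that it is constant.

Thus $\theta_j^2=\tilde\theta_j^2$ for $j\in J$. Substituting into (8) proves the theorem. ∎

### B.2 Proof of Theorem 3.3

**Step 1: Sufficiency.** Suppose that arms $a$ and $b$ have equal weights on the Gaussian traits, so that $G_a=G_b$. By Step 4 above, $\tilde G_a-G_a$ and $\tilde G_b-G_b$ are constant. Hence $\tilde G_a-\tilde G_b$ is constant.

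The posterior mean of a Gaussian trait is a nonconstant affine function of its own coordinate. The two arms must therefore have equal Gaussian weights in the second model as well. In each model the contrast is then $(F_a+G_a)-(F_b+G_b)$, and (9) shows that the contrasts agree.

**Step 2: Necessity.** We use the classical transfer of variance from a Gaussian regressor to the error (Reiersøl, 1950). Let $\Pi_j=\mathcal N(\bar z,v)$ and $\theta_{aj}\ne\theta_{bj}$. Put $S=(Y_j-\bar z)/\sqrt{1+v}$ and $c(v)=v/\sqrt{1+v}$. Then
$$
Z_j=\bar z+c(v)\big(S+v^{-1/2}S^\perp\big),\qquad Y_j=\bar z+c(v)(1+v^{-1})S,
$$
where $S$ and $S^\perp$ are independent standard normals.

Take $\tilde v>v$ and $\lambda=c(v)/c(\tilde v)$, and make four changes:

- Replace $\Pi_j$ by $\mathcal N(\bar z/\lambda,\tilde v)$.
- Multiply every arm's weight on trait $j$ by $\lambda$.
- Reparametrize the $j$th argument of $g$ affinely so that $\tilde S=S$.
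- Add independent centered Gaussian noise of variance $\theta_{a'j}^2c(v)^2(v^{-1}-\tilde v^{-1})$ to each arm $a'$.

The formula for $Z_j$ shows that $Q$ is unchanged. The formula for $Y_j$ shows that the contrast changes by $(\theta_{aj}-\theta_{bj})c(v)(\tilde v^{-1}-v^{-1})S$, which is not identically zero. ∎

## C Rewards at the most representative context

We prove Theorem 3.4. Since $g$ is injective, $w_z(g(y))=\phi(y-z)/p(y)=e^{\ell(y)}$, where
$$
\ell(y)=-\log\int \exp\Big(y^\top(z'-z)+\tfrac12\|z\|^2-\tfrac12\|z'\|^2\Big)\,\Pi(dz').
$$
Differentiation gives
$$
\nabla\ell(y)=z-m(y),\qquad\nabla^2\ell(y)=-\mathrm{Cov}(Z\mid Y=y).
$$
In particular, $\ell$ is concave. By (5),
$$
\mu_a(z)-r_a(g(y))=\theta_a^\top\nabla\ell(y). \tag{10}
$$
To prove (3), it suffices to show that $\ell$ is bounded above and that $\nabla\ell\to0$ along every maximizing sequence.

**Step 1: Interior states.** Suppose that $z$ is interior to the convex hull of the support of $\Pi$. For every $e\ne0$, the half-space $\{z':e^\top(z'-z)>0\}$ has positive mass. Thus $\ell(se)\to-\infty$ as $s\to\infty$. The closed convex set $\{\ell\ge\ell(0)\}$ contains the origin but no ray from it, so it is compact.

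Moreover, $\Pi$ is not supported on a hyperplane, so $\ell$ is strictly concave. It has a unique maximizer $y^*$, every maximizing sequence converges to $y^*$, and $\nabla\ell(y^*)=0$. With (10), this proves (3) and (4) without the product assumption.

**Step 2: Regular states.** For a product prior, $\ell(y)=\sum_j\ell_j(y_j)$. Each $\ell_j$ is bounded above, either by Step 1 or, at an atom, by $-\log\Pi_j(\{z_j\})$. A maximizing sequence for $\ell$ is therefore maximizing in each coordinate.

Fix $j$ and take a subsequence along which $y_j$ converges in $[-\infty,\infty]$. A finite limit is a maximizer of $\ell_j$, so $\ell_j'\to0$. If the limit is $+\infty$, the monotone derivative has a limit in $[-\infty,\infty)$. A positive limit contradicts boundedness above, and a negative limit contradicts the sequence being maximizing. The case $-\infty$ is symmetric. Hence $\ell_j'\to0$ along the whole sequence. ∎

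## D Algorithm 1 has constant regret

We prove Theorem 3.5. Write $W=W_z$, and note that $W\ge1$.

**Step 1: A good cube exists.** By martingale convergence, $P_z(B)/P(B)\to w_z(x)$ along the dyadic cubes containing $x$, for $P$-almost every $x$. The set $\{w_z>(1-\gamma/8)W\}$ has positive mass because $\ell$ is continuous and $p>0$. This gives $B_0$.

**Step 2: Uniform deviations.** Number the unit cubes $0,1,2,\dots$. Encode $x$ by the number of its unit cube plus the fraction obtained by interleaving the binary digits of its coordinates' fractional parts. Each dyadic cube is the preimage of an interval, so DKW controls all cubes at once.

Let $E$ be the set of contexts that vote against $a^*$. Sending its complement to $-1$ in the encoding gives the same control of the sets $B\cap E$. With probability at least $1-\delta$, we therefore have
$$
|\hat P(B)-P(B)|\le\xi_t,\qquad|\hat P(B\cap E)-P(B\cap E)|\le\xi_t
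$$
for all $B$ and $t$. Condition on such a logged sample. At round $t$, with probability at least $1-t^{-2}$, we also have $\sup_B|\hat P_t(B)-P_z(B)|\le\xi_t$.

**Step 3: The selected cube is representative.** Consider a round where these bounds hold and $\xi:=\xi_t\le\gamma\alpha/48$. Then
$$
I_t(B_0)\ge\frac{(1-\gamma/8)W\alpha-2\xi}{\alpha+4\xi}\ge W\Big(1-\frac\gamma8-\frac{6\xi}\alpha\Big)\ge W\Big(1-\frac\gamma4\Big).
$$
Put $b=P(B_t)$ and $q=P(B_t\cap\{w_z<(1-\gamma)W\})$. Then
$$
I_t(B_t)\le\frac{P_z(B_t)}{b+2\xi}\le\frac{W(b-\gamma q)}{b+2\xi}.
$$
Since $I_t(B_t)\ge I_t(B_0)$, these bounds give $\gamma q+\frac32\xi\le\gamma b/4$. As $\gamma<1$, it follows that
$$
b\ge4q+6\xi. \tag{11}
$$

**Step 4: The vote is correct.** By (3), a context in $E$ has either $w_z<(1-\gamma)W$ or $\max_a|\hat r_a-r_a|\ge\Delta/4$. By Markov's inequality, the latter set has $P$-mass at most $16\rho^2/\Delta^2\le\rho\le\xi$. Thus $\hat P(B_t\cap E)\le q+2\xi$, and (11) gives
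$$
2\hat P(B_t\cap E)\le2q+4\xi<b-\xi\le\hat P(B_t).
$$
A strict majority in $B_t$ votes for $a^*$.

**Step 5: Summing over rounds.** Since $\tau\ge48^2$, we have $2\log(2t^2)/t\le1/\tau$ for all $t\ge8\tau\log\tau$. For these $t$, the assumptions on $\rho$ and $N$ give $\xi_t\le\tau^{-1/2}=\gamma\alpha/48$. Each such round is wrong with probability at most $t^{-2}$, and these probabilities sum to less than one. Every wrong round costs at most $\bar\Delta$. ∎

## E Uniform regret for Gaussian populations

We prove Theorem 3.6. Put
$$
S=(I+V)^{-1/2}(Y-\bar z),\qquad C=\Theta V(I+V)^{-1/2}.
$$
In the population, $S\sim\mathcal N(0,I)$, and the vector of regressions is $r=\Theta\bar z+CS$. Conditional reward laws are Gaussian, with variances that do not depend on the context.

For patient $z$, we have $S\sim\mathcal N(s_z,\Gamma)$, where $s_z=(I+V)^{-1/2}(z-\bar z)$ and $\Gamma=(I+V)^{-1}$. Direct multiplication gives
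$$
\mu(z)=\mathbb E_P[r]+C(I-\Gamma)^{-1}s_z. \tag{12}
$$
Write $S=(u,v)$ in orthonormal coordinates of $(\ker C)^\perp\times\ker C$, so that $u\in\mathbb R^k$ and $v\in\mathbb R^{n-k}$.

### E.1 Upper bounds

**Step 1: Rank one.** Here $\theta_a=\lambda_a\theta_1$ with $\lambda_a\ne0$, and the identity $r_a=\lambda_ar_1$ reveals $\lambda_a$. The best arm is determined by the sign of $\theta_1^\top z$, which is nonzero when that arm is unique.

Each $R_t/\lambda_{A_t}$ equals $\theta_1^\top z$ plus conditionally centered Gaussian noise of bounded variance. Acting on the sign of the running mean therefore errs with exponentially small probability, independently of $g$.

**Step 2: Rank at least $n-1$.** The learner selects any model in $\mathcal G(n,k)$ consistent with $Q$. Its standardized coordinates are $\tilde S=H(S)$, where $H$ is a diffeomorphism that preserves $\mathcal N(0,I)$ and satisfies $\tilde CH(s)=Cs$.

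Comparing covariances gives $\tilde C\tilde C^\top=CC^\top$, so $\tilde C=CO^\top$ for an orthogonal $O$. The map $O^\top H$ preserves $\mathcal N(0,I)$ and fixes $u$. If $k=n$, it is the identity.

If $k=n-1$, it acts monotonically on each line with fixed $u$, and it preserves $\mathcal N(0,1)$ on almost every such line. It is therefore $(u,v)\mapsto(u,\pm v)$, with a constant sign by continuity. After absorbing this sign into $O$, we have $\tilde S=OS$ and $\tilde C=CO^\top$ in both cases.

The learner substitutes $\tilde C$ and the patient's empirical mean and covariance of $\tilde S$ into (12), and plays greedily. It plays arm 1 if the inverse does not exist. The estimate does not depend on $O$, so its law does not depend on $g$. The expression is continuous at $(s_z,\Gamma)$, and Gaussian empirical moments concentrate exponentially. The error probabilities are thus summable, uniformly in $g$.

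### E.2 Lower bound

**Step 1: Two confusable patients.** The rank condition in (b) implies that $n-k\ge2$ and that $\Theta$ has rank at least two on $\ker(\Theta D)$. Choose $e$ with
$$
\Theta De=0,\qquad\theta_{a^*}^\top e=0,\qquad\Theta e\ne0.
$$
After multiplying $e$ by a suitable large scalar, $z'=z+e$ has distinct mean rewards and a best arm other than $a^*$. Since $C(s_{z'}-s_z)=\Theta De=0$, the component $u$ has the same law for both patients.

**Step 2: Emissions with the same one-visit law.** Start with the emission $X=(u,v)$, for which $P=\mathcal N(0,I)$. Let $\mathcal H$ be the group of smooth diffeomorphisms that fix $u$ and preserve $P$. Composing the emission with $H^{-1}$, for $H\in\mathcal H$, leaves $Q$ unchanged and replaces $w_z$ by $w_z\circ H$.

Let $\mathcal W$ be the weak closure of $\{w_z\circ H:H\in\mathcal H\}$ in $L^2(P)$. Since $w_z$ is bounded by Theorem 3.4, $\mathcal W$ is weakly compact and metrizable. It is invariant under composition with $\mathcal H$. All its elements have the same conditional mean given $u$, namely $\bar w(u)=\mathbb E_P[w_z\mid u]$.

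**Step 3: The emission can hide $v$.** We show that $\bar w\in\mathcal W$. By weak lower semicontinuity, $\mathcal W$ has an element $w$ of minimal norm.

Let $f$ be a smooth, compactly supported vector field on $\mathbb R^{n-k}$ with $\mathrm{div}(\phi f)=0$. Its flow $\Phi_s$ preserves the Gaussian measure. Hence $H_l(u,v)=(u,\Phi_{\sin(lu_1)}v)$ belongs to $\mathcal H$. As $l\to\infty$,
$$
w\circ H_l\ \rightharpoonup\ \frac1{2\pi}\int_0^{2\pi}w(u,\Phi_{\sin\omega}v)\,d\omega.
$$
For continuous, compactly supported $w$ and test functions, this follows from uniform continuity by splitting the $u_1$-integral into periods. The general case follows by density, since all the operators involved are contractions of $L^2(P)$.

The limit lies in $\mathcal W$ and is an average of functions of norm $\|w\|$. Minimality and strict convexity force almost all of these functions to coincide. They depend continuously on $\omega$ in $L^2(P)$, so all of them equal $w$. Thus $w$ is invariant under the flow, and $f\cdot\nabla_vw=0$ in distributions.

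Given an index $i$ and a ball, choose $j\ne i$, which is possible because $n-k\ge2$. Take a smooth, compactly supported $\beta$ equal to $v_j$ on the ball, and set
$$
f=\phi^{-1}\big((\partial_j\beta)\,\mathbf e_i-(\partial_i\beta)\,\mathbf e_j\big),
$$
where $\mathbf e_i$ and $\mathbf e_j$ are coordinate vectors. Then $\mathrm{div}(\phi f)=0$, and $f=\mathbf e_i/\phi$ on the ball. Since $i$ and the ball were arbitrary, $\nabla_vw=0$. Hence $w=\bar w$.

**Step 4: Passing to the limit.** Fix the learner and $T$. Its input $Q$ is the same for all $H\in\mathcal H$. Integrating out the rewards and its internal randomness gives
$$
\mathrm{Reg}_T(z)=\int\Psi(x_1,\dots,x_T)\prod_{t\le T}w_z(H(x_t))\,dP^{\otimes T},
$$
where $\Psi$ is bounded and does not depend on $H$.

Weak convergence of a bounded sequence in $L^2$ implies weak convergence of its tensor powers. By Step 3, $\sup_g\mathrm{Reg}_T(z)$ is therefore at least the regret in a limiting environment with context law $\bar w\,dP$ and mean rewards $\mu(z)$. The same holds for $z'$, with the same $\bar w$ by Step 1.

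**Step 5: A two-point bound.** The two limiting environments differ only in the means of arms other than $a^*$. Let $\mathsf R$ be the larger of their regrets, $\Delta_0$ the smallest positive gap in either, and $M$ the number of pulls of arms other than $a^*$. Put
$$
\kappa=\max_a\frac{(\theta_a^\top e)^2}{2\,\mathrm{Var}(\epsilon_{a,1})}>0.
$$
By the chain rule, the divergence from the history law under $z$ to that under $z'$ is at most $\kappa\,\mathbb E_zM\le\kappa\mathsf R/\Delta_0$. Bretagnolle–Huber gives
$$
2\mathsf R\ge\frac{T\Delta_0}2\Big(\mathbb P_z(M>T/2)+\mathbb P_{z'}(M\le T/2)\Big)\ge\frac{T\Delta_0}4e^{-\kappa\mathsf R/\Delta_0}.
$$
Thus $\liminf_T\mathsf R/\log T\ge\Delta_0/\kappa$, which proves (b).

**Step 6: Completing (a).** Let $2\le k\le n-2$. Take $V$ with distinct diagonal entries, and let $\theta_a=D^{2(a-1)}\mathbf 1$ for $a=1,\dots,k$. The rows of $\Theta$ and $\Theta D$ are the vectors $D^i\mathbf 1$ for $0\le i<2k$. By the Vandermonde determinant, $\Theta$ has rank $k$, and these rows together span $\min(2k,n)\ge k+2$ dimensions. Part (b) then rules out a uniform learner. ∎
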